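\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\E}{\mathcal E}
\newcommand{\Ez}{\mathcal E_{\mathbf z}}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\fz}{f_{\mathbf z}^{\epsilon}}
\newcommand{\one}{\mathbf 1}

\title{\large\textsc{Exact Worst-Case Learning Rates of Regression with $q$-norm Loss and Threshold for $q>2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized kernel regression with bounded outputs and the $\epsilon$-insensitive $q$-norm loss, $q>2$. The target lies in the range of the power $L_K^\nu$ of the integral operator, $0<\nu<\frac12$, and the unit ball of the hypothesis space has metric entropy $O(\varepsilon^{-k})$, $0<k<2$. These assumptions guarantee that the projected estimator can be tuned to be consistent if and only if $\nu\ge\frac{k(q-2)}{2k(q-2)+4q}$. Below this value, one kernel and one distribution defeat every choice of the regularization parameter and the threshold. Above it, we find the worst-case excess generalization error over kernels and distributions, up to a constant factor at fixed confidence. The rate is polynomially slower in the sample size $T$ than $T^{-4\nu/(4\nu+k)}$, which a nonconvex variant attains. We also find the exact worst-case rate for the Sobolev space $W^{2,2}[0,1]$, with arbitrary marginal distributions and thresholds at most $\frac18$. It is suboptimal as well.
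\end{abstract}

\section{Introduction}

The subject of this paper is regression with the loss $\psi_q(u)=|u|^q$ and its thresholded version $\psi_q^\epsilon(u)=(|u|-\epsilon)_+^q$, for a fixed power $q>2$. We ask how fast the associated kernel scheme can learn when its parameters are chosen in the best possible way, and we answer with matching upper and lower bounds.

For $q=1$ the threshold goes back to Vapnik \cite{Vapnik}, and Xiang, Hu and Zhou \cite{XHZ} let it vary with the sample size. Hu and Yao \cite{HY} extended the analysis to $q>1$. Their rates assume that the regularization error decays polynomially. In their Remark 1 they relate this assumption to a range condition on the target, state the resulting decay for $q=1,2$, and suggest that polynomial decay is available for other $q$ too. We show that for $q>2$ the range condition leads to different behavior. The regularization error need not tend to zero. The algorithm may nevertheless converge at a polynomial rate. At a second, lower level of smoothness, even consistency can fail.

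Let $X$ be a compact metric space and let $\rho$ be a Borel probability measure on $X\times[-\frac12,\frac12]$, with marginal $\rho_X$ and conditional distributions $\rho_x$. We write $\|\cdot\|_p$ for the norm of $L^p_{\rho_X}$. The \emph{generalization error} $\E(f)=\int\psi_q(f(x)-y)\,d\rho$ is minimized pointwise by a function $f_q$ with $|f_q|\le\frac12$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\HK$. Given an independent sample $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$ from $\rho$, the algorithm of \cite{HY} is
\begin{equation}\label{alg}
\fz=\arg\min_{f\in\HK}\Big\{\frac1T\sum_{t=1}^T\psi_q^\epsilon(f(x_t)-y_t)+\la\|f\|_K^2\Big\},\qquad \la>0,\ \epsilon\ge0 .
\end{equation}
Let $\pi$ be the projection of function values onto $[-1,1]$. The \emph{excess generalization error} and the \emph{regularization error} are
\[
\Delta(f)=\E(\pi f)-\E(f_q),\qquad
\D(\la)=\min_{f\in\HK}\big\{\E(f)-\E(f_q)+\la\|f\|_K^2\big\}.
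\]
As in \cite{HY}, capacity is measured by covering numbers in $C(X)$. We assume that for some $0<k<2$ and $C_k>0$,
\begin{equation}\label{cover}
\log\mathcal N\big(\{f:\|f\|_K\le1\},\varepsilon\big)\le C_k\varepsilon^{-k},\qquad\forall\varepsilon>0 .
\end{equation}
Smoothness is measured by the operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X$ on $L^2_{\rho_X}$.

\begin{definition}
For $0<\nu<\frac12$ and $B>0$, the class $\PP(K,\nu,B)$ consists of all $\rho$ that satisfy the \emph{range condition} $f_q=L_K^\nu h$ with $\|h\|_2\le B$.
\end{definition}

Throughout, $q>2$, $0<k<2$ and $0<\nu<\frac12$. Before turning to rates, we settle when the algorithm learns at all.

\begin{theorem}\label{thm:cons}
Let $\nu_*=\dfrac{k(q-2)}{2k(q-2)+4q}$.
\begin{itemize}
\item[(i)] Let $\nu\ge\nu_*$. If $K$ satisfies \eqref{cover} and $\rho\in\PP(K,\nu,B)$, then there is a sequence $\la_T$ such that $\Delta(\fz)\to0$ in probability for every sequence $\epsilon_T\to0$.
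\item[(ii)] Let $\nu<\nu_*$. There are a kernel $K$ satisfying \eqref{cover}, constants $B,c>0$ and a distribution $\rho\in\PP(K,\nu,B)$, all independent of $T$, such that with probability tending to one,
\[
\Delta(\fz)\ge c\qquad\text{for all }\la>0\text{ and all }\epsilon\ge0 .
\]
\end{itemize}
\end{theorem}

To state the rates, denote
\begin{equation}\label{indices}
\gamma=\frac{4\nu}{1-2\nu},\qquad
\Phi(s)=\frac{2s}{(2+k)s+2k},\qquad
\Psi=\frac{2q\gamma-2k(q-2)}{(2+k)q\gamma+4k}.
\end{equation}
Then $\Phi(\gamma)=\frac{4\nu}{4\nu+k}$ is the usual least squares exponent. The three conditions $\nu>\nu_*$, $\gamma>k(q-2)/q$ and $\Psi>0$ are equivalent.

\begin{theorem}\label{thm:rate}
Let $\nu>\nu_*$ and $\Lambda=\max\{\Phi((\gamma+2-q)_+),\Psi\}$.
\begin{itemize}
\item[(i)] Assume \eqref{cover}. Take $\la=T^{-2(1-\Lambda)/k}$ and $0\le\epsilon\le T^{-\Lambda}$. For every $\rho\in\PP(K,\nu,B)$ and $0<\delta<1$, with confidence $1-\delta$,
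\[
\Delta(\fz)\le C\delta^{-q/2}\,T^{-\Lambda},
\]
where $C$ is independent of $\rho$, $T$ and $\delta$.
\item[(ii)] There are a kernel $K$ satisfying \eqref{cover} and constants $B,c>0$ with the following property. For every large $T$ there is $\rho\in\PP(K,\nu,B)$ such that, with probability at least $\frac12$,
\[
\Delta(\fz)\ge c\,T^{-\Lambda}\qquad\text{for all }\la>0\text{ and all }\epsilon\ge0 .
\]
\end{itemize}
\end{theorem}

For instance, when $q=4$ and $k=1$, consistency can fail for $\nu<\frac1{10}$, and
\[
\Lambda=\frac{10\nu-1}{10\nu+1}\quad\text{for }\tfrac1{10}<\nu\le\tfrac25,\qquad
\Lambda=\frac{4\nu-1}{5\nu-1}\quad\text{for }\tfrac25\le\nu<\tfrac12 .
\]

The kernels in these lower bounds are built for the purpose. A loss of rate also occurs in the function space of cubic smoothing splines, and there too we can compute it.

\begin{theorem}\label{thm:sob}
Let $\HK=W^{2,2}[0,1]$ with $\|f\|_K^2=\int_0^1(|f|^2+|f'|^2+|f''|^2)$. Put $k=\frac12$ in \eqref{indices} and
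\[
\gamma_S=\gamma\,\frac{\gamma+2(q-2)}{\gamma+3(q-2)},\qquad
\Lambda_S=\max\{\Phi(\gamma_S),\Psi\}.
\]
For every $0<\nu<\frac12$, both parts of Theorem \ref{thm:rate} hold for this kernel with $\Lambda_S$ in place of $\Lambda$, where in part (ii) the threshold ranges over $0\le\epsilon\le\frac18$.
\end{theorem}

The loss is caused by the algorithm. It disappears, at the price of convexity, if the projection is moved inside the objective.

\begin{corollary}\label{cor}
The exponents $\Lambda$ and $\Lambda_S$ are strictly smaller than the corresponding $\Phi(\gamma)$. On the other hand, assume \eqref{cover}, take $\la=T^{-2/(4\nu+k)}$, and let $\tilde f_{\mathbf z}$ minimize $\frac1T\sum_t\psi_q(\pi f(x_t)-y_t)+\la\|f\|_K^2$. Then for every $0<\nu<\frac12$ and $\rho\in\PP(K,\nu,B)$ we have $\Delta(\tilde f_{\mathbf z})\le C\delta^{-q/2}T^{-\Phi(\gamma)}$ with confidence $1-\delta$.
\end{corollary}

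\begin{remark}
The upper bounds need no noise condition. In the lower bounds every $\rho_x$ is uniform on an interval of length at least $\frac18$. So $\rho$ has $\infty$-average type $1$ in the sense of \cite{HY}, $f_q$ is the conditional mean, and $\Delta(f)$ is comparable to $\|\pi f-f_q\|_2^2$. In particular, regularized least squares converges at a polynomial rate \cite{SZ07} in the example of Theorem \ref{thm:cons}(ii). The lower bounds hold for all the stated parameters at once, so they cover data-dependent tuning.

The kernel in Theorem \ref{thm:cons}(ii) is not universal. The distributions in the lower bounds of Theorems \ref{thm:rate} and \ref{thm:sob} depend on $T$ and have discrete marginals. We do not claim that the dependence on $\delta$ is sharp.
\end{remark}

\begin{remark}
For least squares, range conditions with $\nu<\frac12$ are studied in \cite{SZ03,SZ07,SHS09,FS,LRRC,PG}. Steinwart, Hush and Scovel \cite{SHS06} treat $1\le q\le2$ with the target in $\HK$, and Kalogridis \cite{Kal} gives upper bounds for a class of M-estimators with targets in power spaces. For $q>2$, the closest results we know are \cite[Theorem 2]{HY} and the oracle inequalities of \cite[Chapter 7]{SC}. Both are expressed through the error of an unprojected comparison function, as in $\D(\la)$.

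Theorem \ref{thm:approx} below shows that $\D(\la)$ can stay bounded away from zero when $\nu<\frac12-\frac1q$. Such bounds therefore give no rate on the interval $\nu_*<\nu<\frac12-\frac1q$, where Theorem \ref{thm:rate} gives the exact one. For larger $\nu$, balancing $\D(\la)$ against the standard sample error gives the exponent $\Phi(\gamma+2-q)$, and we claim no novelty for that part of the upper bound. This exponent equals $\Lambda$ only when $\gamma\ge q-4+2q/k$. To our knowledge the exponents $\Psi$ and $\Lambda_S$, the critical value $\nu_*$ and all the lower bounds are new.
\end{remark}

The idea behind the lower bounds is as follows. A good $L^2$ approximation of $f_q$ may have a tall spike on a set of small measure, which the $q$-norm loss does not tolerate. Removing the spike can create a taller one on a rarer set. This continues until the set is too rare to be sampled. By then the required norm is so large, and $\la$ so small, that the algorithm fits the noise elsewhere.

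\section{Comparison and Approximation Theorems}

The letters $c,C$ denote positive constants that may change from line to line and never depend on $T$, $\la$, $\epsilon$ or $\delta$. We begin with two standard facts. For real $u,d$,
\begin{equation}\label{taylor}
c\,d^2(|u|+|d|)^{q-2}\le\psi_q(u+d)-\psi_q(u)-\psi_q'(u)d\le C\,d^2(|u|+|d|)^{q-2}.
\end{equation}
Indeed, the middle term is $q(q-1)d^2\int_0^1(1-s)|u+sd|^{q-2}ds$. The integral is homogeneous of degree $q-2$, and it is continuous and positive on $|u|+|d|=1$.

\begin{lemma}\label{lem:comp}
For every measurable $f$,
\[
\mathbb E\big(\psi_q(\pi f(x)-y)-\psi_q(f_q(x)-y)\big)^2\le C\Delta(f).
\]
If every $\rho_x$ is uniform on an interval of length at least $\frac18$, then also
\[
c\|\pi f-f_q\|_2^2\le\Delta(f)\le C\|\pi f-f_q\|_2^2 .
\]
The constants depend only on $q$.
\end{lemma}

\begin{proof}
Put $u=f_q(x)-y$ and $d=\pi f(x)-f_q(x)$, so that $|u|+|d|\le\frac52$. The definition of $f_q$ gives $\mathbb E[\psi_q'(u)\mid x]=0$. By \eqref{taylor}, $\Delta(f)$ is comparable to $\mathbb E\,d^2(|u|+|d|)^{q-2}$. This proves the second claim. The first follows from $|\psi_q(u+d)-\psi_q(u)|\le q|d|(|u|+|d|)^{q-1}$.
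\end{proof}

The next lemma is the usual link between range conditions and approximation; see \cite{SZ03}.

\begin{lemma}\label{lem:range}
(i) If $\rho\in\PP(K,\nu,B)$, then for each $R>0$ there is $g_R\in\HK$ with $\|g_R\|_K\le BR$ and $\|g_R-f_q\|_2^2\le B^2R^{-\gamma}$. For fixed $\rho$, $\|g_R-f_q\|_2^2=o(R^{-\gamma})$ as $R\to\infty$.

(ii) If $f_q=\sum_ld_l$ in $L^2_{\rho_X}$ with $d_l\in\HK$ and $\sum_l(\|d_l\|_2^2\|d_l\|_K^\gamma)^{1/2-\nu}\le B$, then $\rho\in\PP(K,\nu,B)$.
\end{lemma}

\begin{proof}
Let $(\sigma_i,e_i)$ be the orthonormal eigenpairs of $L_K$ with $\sigma_i>0$. For (i), write $f_q=\sum\sigma_i^\nu h_ie_i$, define $s$ by $s^{\nu-1/2}=R$, and keep the terms with $\sigma_i\ge s$. The result has norm at most $BR$. Its squared error is at most $s^{2\nu}\sum_{\sigma_i<s}h_i^2$, and $s^{2\nu}=R^{-\gamma}$.

For (ii), any $d\in\HK$ equals $\sum c_ie_i$ in $L^2_{\rho_X}$ with $\sum c_i^2/\sigma_i\le\|d\|_K^2$. By H\"older's inequality, $d=L_K^\nu h$ with $\|h\|_2\le\|d\|_2^{1-2\nu}\|d\|_K^{2\nu}=(\|d\|_2^2\|d\|_K^\gamma)^{1/2-\nu}$. Now sum over $l$.
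\end{proof}

Our lower bounds use two kernels. Each has a region $U\subset X$ on which noise can be fitted. Precisely, for every power of two $N$ there are points $u_1,\dots,u_N\in U$ and functions $\phi_1,\dots,\phi_N\in\HK$, vanishing outside $U$, such that
\begin{equation}\label{bumps}
\phi_i(u_l)=\delta_{il},\qquad
\Big\|\sum_it_i\phi_i\Big\|_K^2\le C_UN^{2/k-1}\sum_it_i^2\quad\forall t\in\mathbb R^N,
\end{equation}
with an absolute constant $C_U$.

\begin{example}\label{ex:sob}
The space $W^{2,2}[0,1]$ satisfies \eqref{cover} with $k=\frac12$ by the theorem of Birman and Solomyak \cite{BS}. Take $U=[\frac12,1]$. Then $N$ rescaled smooth bumps with disjoint supports in $U$ satisfy \eqref{bumps}.
\end{example}

\begin{example}\label{ex:chain}
Fix $b\ge16$ and $\tau>0$. Let $X$ be the disjoint union of three compact sets $V$, $U$ and $\{\star\}$. Let $K$ vanish between different sets, so that $\HK$ is an orthogonal sum of three spaces. Put $K(\star,\star)=1$.

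With $\mathbf e_j$ the unit vectors of $\ell^2(\mathbb Z)$, let
\[
v_j=b^{-\tau|j|}\mathbf e_j,\qquad w_j=v_j-b\,v_{j-1},\qquad V=\{0\}\cup\{v_j,w_j:j\in\mathbb Z\}.
\]
On $V$, let $K$ be the inner product. Functions of $\HK$ are then linear on $V$, and this component has squared norm $\sum_jb^{2\tau|j|}f(v_j)^2$. Telescoping gives $f(v_i)=b^{-J}f(v_{i+J})-\sum_{l=1}^Jb^{-l}f(w_{i+l})$, and hence
\begin{equation}\label{chain}
|f(v_i)|\le b^{-J-\tau|i+J|}\|f\|_K+\sum_{l=1}^Jb^{-l}|f(w_{i+l})|,\qquad i\in\mathbb Z,\ J\ge1 .
\end{equation}

Finally let $U=\{0,1\}^{\mathbb N}$. A \emph{cylinder of level} $j$ is the set of sequences with prescribed first $j$ digits. With $\sigma=2^{1-2/k}\in(0,1)$, put
\[
K(x,x')=\sum_{j\ge0}\sigma^j\sum_{I\text{ of level }j}\one_I(x)\one_I(x'),\qquad x,x'\in U .
\]
The indicators of the $N=2^j$ cylinders of level $j$ satisfy \eqref{bumps} with $C_U=1$.
\end{example}

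\begin{lemma}
The kernel of Example \ref{ex:chain} is a Mercer kernel and satisfies \eqref{cover}.
\end{lemma}

\begin{proof}
Continuity and positive semidefiniteness are clear. Let $\|f\|_K\le1$. Then $|f(v_j)|\le b^{-\tau|j|}$ and $\sup_V|f|\le(1+b)\sup_j|f(v_j)|$. So $V$ and $\star$ contribute $O(\log^2(1/\varepsilon))$ to the entropy.

For $U$ we use a standard discretization. For $0<\alpha<1$ and $\eta>0$, the Euclidean unit ball of $\mathbb R^n$ has an $\eta$-net in the maximum norm of size at most $\exp(C_\alpha n(n\eta^2)^{-\alpha})$. To see this, round towards zero to $\eta\mathbb Z^n$. It remains to count $z\in\mathbb Z^n$ with $\sum|z_i|\le\sum z_i^2\le\eta^{-2}$. For any $s>0$ their number is at most
\[
e^{s/\eta^2}\Big(1+\frac2{e^s-1}\Big)^n\le\exp\big(s\eta^{-2}+C_\alpha ns^{-\alpha/(1-\alpha)}\big),
\]
and we take $s=(n\eta^2)^{1-\alpha}$.

On $U$ we have $f=\sum_j\sigma^{j/2}\sum_Ic_I\one_I$ with $\sum c_I^2\le1$. Given $j_0$, approximate level $j$ uniformly within $2^{-j_0/k}(1+|j-j_0|)^{-2}$. The logarithm of the number of choices is at most
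\[
C_\alpha2^{j_0}\,2^{(j-j_0)(1-2\alpha/k)}(1+|j-j_0|)^4 .
\]
Use a fixed $\alpha<k/2$ for $j\le j_0$ and a fixed $\alpha>k/2$ for $j>j_0$. The total entropy is $O(2^{j_0})$ and the total error is $O(2^{-j_0/k})$.
\end{proof}

In all our examples the outputs follow the same \emph{uniform model}. Given $f^*$ with values in $\{0,\frac14\}$, we take $\rho_x$ uniform on $[f^*(x)-\frac14,f^*(x)+\frac14]$ for $x\ne\star$, and $\rho_\star$ uniform on $[0,\frac18]$. By symmetry, $f_q=f^*$ away from $\star$, and $f_q(\star)=\frac1{16}$. The only purpose of $\star$ is to exclude large thresholds. For $\epsilon\ge\frac18$ the value $0$ incurs no loss there, so
\begin{equation}\label{star}
\fz(\star)=0\quad\text{and}\quad\Delta(\fz)\ge c\,\rho_X(\{\star\})\qquad\text{whenever }\epsilon\ge\tfrac18 .
\end{equation}

The next definition describes a target that is smooth in $L^2$ but hard to approximate in $L^q$. In it, $m$ is an error level, $R$ is a norm, and $M$ is the height of the tallest spike.

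\begin{definition}
An \emph{$(m,R,M)$-obstruction} with constants $A,B$ consists of a finite set $S$ disjoint from $U\cup\{\star\}$, positive weights $\mu$ on $S$, and a function $f^*:S\to\{0,\frac14\}$, such that:
\begin{itemize}
\item[(O1)] $\mu(S)\le3m$ and $\sum_{x\in S}1/\mu(x)\le M^q/(Am)$;
\item[(O2)] $f^*=\sum_ld_l$ on $S$ for finitely many $d_l\in\HK$ that vanish on $U\cup\{\star\}$ and satisfy $\sum_l(\|d_l\|_{L^2_\mu}^2\|d_l\|_K^\gamma)^{1/2-\nu}\le B$;
\item[(O3)] every $f$ with $\|f\|_K\le AR$ and $\int(|f|-1)_+^q\,d\mu\le Am$ satisfies $\int(\pi f-f^*)^2d\mu\ge m/256$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:chain}
Let $A\ge1$ and $0<\theta\le1$ with $\theta(q-2)<\gamma$. There are $b,\tau,B$ such that, for all large $R$, the kernel of Example \ref{ex:chain} has an $(m,R,M)$-obstruction with constants $A,B$, where $M=R^\theta$ and $m=M^{q-2}R^{-\gamma}$.
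\end{proposition}

\begin{proof}
Choose $b$ with $\frac1{b-1}+\frac{4A^{1/q}}b\le\frac1{16}$, and let $J=\lfloor\log_bM\rfloor$. Let $i_0$ be a positive integer, to be fixed shortly.
\begin{itemize}
\item If $\theta<1$, put $\tau=1/\theta-1$, $s=1+\tau$ and $i=i_0$.
\item If $\theta=1$, take $0<\tau<1-(q-2)/\gamma$, and put $s=1-\tau$ and $i=-J-i_0$.
\end{itemize}
Define $R_l=b^{l+\tau|i+l|}$ for $0\le l\le J$. In both cases
\[
s\gamma>q-2,\qquad R_l=R_Jb^{-s(J-l)},\qquad b^{\tau i_0-1/\theta}R\le R_J\le b^{\tau i_0}R .
\]
Fix $i_0$, independently of $R$, so that $R_J\ge16AR$.

Let $S=\{v_i,w_{i+1},\dots,w_{i+J}\}$ and $f^*=\frac14\one_{\{v_i\}}$. With $n_l=\min\{l,J+1-l\}$, put
\[
\mu(v_i)=m,\qquad\mu(w_{i+l})=m\,(n_l^2\,b^{1-l})^q .
\]
Since $\sum_{l\ge1}(l^2b^{1-l})^q\le2$, we have $\mu(S)\le3m$. Also $\sum1/\mu(x)\le3b^{q(J-1)}/m\le M^q/(Am)$. This is (O1).

For $0\le l\le J$, let $d_l$ be the linear function on $V$ that equals $b^l/4$ at $v_{i+l}$ and vanishes at all other $v_j$, extended by zero to $X$. Then $\sum_ld_l=f^*$ on $S$ and $\|d_l\|_K=R_l/4$. Moreover $\|d_l\|_{L^2_\mu}^2\le Cm\,b^{(2-q)l}(J+1-l)^{2q}$. As $m\,b^{(2-q)J}R_J^\gamma\le C$, we obtain
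\[
\|d_l\|_{L^2_\mu}^2\|d_l\|_K^\gamma\le C(J+1-l)^{2q}\,b^{-(s\gamma-q+2)(J-l)} .
\]
Hence (O2) holds with $B$ independent of $R$.

If $f$ is as in (O3), then $|f(w_{i+l})|\le1+A^{1/q}b^{l-1}n_l^{-2}$. By \eqref{chain},
\[
|f(v_i)|\le\frac{AR}{R_J}+\frac1{b-1}+\frac{4A^{1/q}}b\le\frac18 .
\]
So the point $v_i$ alone contributes at least $m/64$ to the integral in (O3).
\end{proof}

When $\gamma<q-2$, infinitely many of the points $w_l$ can be used in a single distribution.

\begin{example}\label{ex:fixed}
Let $(1+\tau)\gamma<q-2$ and $b=200$ in Example \ref{ex:chain}. Give mass $\frac18$ to $v_0$ and mass $\mu_l=\frac18(l^2b^{1-l})^q$ to $w_l$ for $l\ge1$. Spread mass $\frac12$ uniformly on $U$, and give the remaining mass, which is at least $\frac18$, to $\star$. Use the uniform model with $f^*=\frac14\one_{\{v_0\}}$.

Take the functions $d_l$ of the last proof with $i=0$. Then $f_q=\frac1{16}\one_{\{\star\}}+\sum_{l\ge0}d_l$ in $L^2_{\rho_X}$, and
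\[
\|d_l\|_2^2\|d_l\|_K^\gamma\le C(l+1)^{2q}b^{-(q-2-(1+\tau)\gamma)l}.
\]
By Lemma \ref{lem:range}, $\rho\in\PP(K,\nu,B)$ for some $B$. The inequality $\mu_l(|f(w_l)|-1)_+^q\le2$ implies $|f(w_l)|\le1+4b^{l-1}l^{-2}$. So \eqref{chain} gives, for $f\in\HK$,
\begin{equation}\label{fixed}
\max_{l\le J}\mu_l(|f(w_l)|-1)_+^q\le2\quad\Longrightarrow\quad|f(v_0)|\le\tfrac1{16}+b^{-(1+\tau)J}\|f\|_K .
\end{equation}
\end{example}

We can now describe the regularization error. Note that $\nu>\frac12-\frac1q$ is equivalent to $\gamma>q-2$.

\begin{theorem}\label{thm:approx}
(i) Let $\nu>\frac12-\frac1q$ and $\beta=\frac{\gamma+2-q}{\gamma+4-q}$. For every Mercer kernel, $\D(\la)\le C\la^\beta$ for $0<\la\le1$, uniformly over $\PP(K,\nu,B)$. For some kernel satisfying \eqref{cover} and some $B$, the supremum of $\D(\la)$ over this class is at least $c\la^\beta$ for all small $\la$.

(ii) If $\nu=\frac12-\frac1q$, then $\D(\la)\to0$ as $\la\to0$ for every $\rho\in\PP(K,\nu,B)$.

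(iii) If $\nu<\frac12-\frac1q$, then $\inf_{\la>0}\D(\la)>0$ in Example \ref{ex:fixed}.
\end{theorem}

\begin{proof}
For $R\ge1$ we have $\|g_R-f_q\|_\infty\le CR$, and so
\begin{equation}\label{Lq}
\|g_R-f_q\|_q^q\le CR^{q-2}\|g_R-f_q\|_2^2 .
\end{equation}
By \eqref{taylor}, $\D(\la)\le CR^{q-2}\|g_R-f_q\|_2^2+\la B^2R^2$. Lemma \ref{lem:range} now gives (ii). The choice $R=\la^{-1/(\gamma+4-q)}$ gives the upper bound in (i).

Let $f_\la$ attain $\D(\la)$, and note that $\D(\la)\ge\Delta(f_\la)$. For the lower bound in (i), apply Proposition \ref{prop:chain} with $\theta=1$, $A=3$ and the same $R$. Then $m=\la R^2=\la^\beta$. Complete $\mu$ to a probability measure by an atom at $0\in V$, where all of $\HK$ vanishes, and use the uniform model with $f^*(0)=0$. By (O2), $\rho\in\PP(K,\nu,B)$. Comparison of $f_\la$ with $0$ gives $\la\|f_\la\|_K^2+\int(|f_\la|-1)_+^qd\mu\le3m$. By (O3) and Lemma \ref{lem:comp}, $\Delta(f_\la)\ge cm$.

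For (iii), we have $\E(f_\la)\le\E(0)\le1$, so \eqref{fixed} applies to $f_\la$ for every $J$. Thus $|f_\la(v_0)|\le\frac1{16}$ and $\Delta(f_\la)\ge c$.
\end{proof}

We turn to the Sobolev space, where three points suffice for an obstruction.

\begin{proposition}\label{prop:sob}
For every $A\ge1$ there are $B$ and $M_0$ such that $W^{2,2}[0,1]$ has an $(m,R,M)$-obstruction with constants $A,B$ whenever $mR^\gamma=M^{q-2}$ and $M_0\le M\le m^{-3/\gamma}R^{-2}$.
\end{proposition}

\begin{proof}
Choose $A_1$ with $(A/A_1)^{1/q}+A/A_1\le\frac1{16}$. Put $R_0=m^{-1/\gamma}$ and $t=(A_1^2R^2M)^{-1/3}$. The hypotheses give $M\le R_0\le R$, and hence
\[
1/t\le A_1^{2/3}R_0,\qquad Mt=\big(M/(A_1R)\big)^{2/3}\le\tfrac14 .
\]
Let $S=\{0,t,Mt\}$, with weights $m,\ m,\ A_1mM^{-q}$ and values $f^*=0,\ \frac14,\ 0$. Then (O1) holds for large $M$.

Let $\eta$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $0<D\le\frac12$, the function $h_D(x)=\frac x{4t}\eta(x/D)$ has norm at most $Ct^{-1}D^{-1/2}$. Put $d_0=h_{1/2}$ and $d_1=h_{Mt}-h_{1/2}$. Their sum equals $f^*$ on $S$, and
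\[
\|d_0\|_{L^2_\mu}^2\le Cm,\quad\|d_0\|_K\le CR_0,\qquad
\|d_1\|_{L^2_\mu}^2\le CmM^{2-q},\quad\|d_1\|_K\le CR .
\]
This proves (O2).

Let $f$ be as in (O3). Then $|f(0)|\le1+A^{1/q}$ and $|f(Mt)|\le1+(A/A_1)^{1/q}M$. The mean slopes of $f$ on $[0,t]$ and on $[0,Mt]$ differ by at most $\int_0^{Mt}|f''|\le(Mt)^{1/2}AR$. For large $M$ it follows that
\[
|f(t)-f(0)|\le\frac{|f(Mt)-f(0)|}M+\frac A{A_1}\le\frac18 .
\]
So $|\pi f-f^*|\ge\frac1{16}$ at $0$ or at $t$, which proves (O3).
\end{proof}

To show that this obstruction is the worst one, we merge a coarse approximation $u$ and a fine approximation $v$ into one function of limited height. The cost of limiting the height must involve only the norm of $u$. The proof uses a Whitney-type partition of unity and the Hardy--Littlewood maximal theorem \cite{Stein}.

\begin{proposition}\label{prop:glue}
Let $u,v\in\HK=W^{2,2}[0,1]$ and $M\ge100$. There is $g\in\HK$ such that, with an absolute constant $C$,
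\begin{itemize}
\item[(a)] $g$ lies between $u$ and $v$ on $E=\{x\in[0,1]:|u(x)|\le2,\ |v(x)|\le2\}$;
\item[(b)] $|g|\le C\min\{M,1+|u|,1+|v|\}$;
\item[(c)] $\|g\|_K^2\le C(1+\|u\|_K^2+\|v\|_K^2+\|u\|_K^3/M)$.
\end{itemize}
\end{proposition}

\begin{proof}
If $E$ is empty, take $g=0$. Otherwise extend $u,v$ to $W^{2,2}(\mathbb R)$ with comparable norms. Put $e=|u''|+|v''|$, $s(x)=\min\{|u'(x)|,|v'(x)|\}$ and $I(x,r)=(x-r,x+r)$. For $x\in E$, let $r(x)$ be the largest $r\in(0,1]$ such that
\begin{equation}\label{stop}
r\,s(x)\le M,\qquad(2r)^{1/3}\|e\|_{L^{3/2}(I(x,r))}\le\tfrac14\big(r^{-1}+s(x)\big).
\end{equation}

\emph{Local estimates.} Write $r=r(x)$ and $s=s(x)$, and let $|x'-x|=t\le r$. By H\"older's inequality and \eqref{stop}, both $w=u$ and $w=v$ satisfy
\begin{equation}\label{affine}
|w'(x')-w'(x)|\le\tfrac14(r^{-1}+s),\qquad
|w(x')-w(x)-w'(x)(x'-x)|\le\tfrac14(1+ts).
\end{equation}
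Thus $|u(x')|$ and $|v(x')|$ are at least $\frac34ts-\frac94$. Choose $w_x\in\{u,v\}$ with $|w_x'(x)|=s$. Then $|w_x(x')|\le\frac94+\frac54ts$. Since $ts\le M$, the function $w_x$ satisfies the bound (b) on $I(x,r)$.

Suppose also that $x'\in E$ and $t\le r/2$. By \eqref{affine}, $|s(x')-s|\le\frac14(r^{-1}+s)$. Hence $\frac r8s(x')\le M$, and
\[
(r/4)^{1/3}\|e\|_{L^{3/2}(I(x',r/8))}\le\tfrac18(r^{-1}+s)\le\tfrac14\big(8r^{-1}+s(x')\big).
\]
Therefore $r(x')\ge r(x)/8$.

\emph{Construction.} By compactness and the Vitali lemma, there are finitely many $x_i\in E$, with $r_i=r(x_i)$ and $s_i=s(x_i)$, such that the intervals $I(x_i,r_i/24)$ are disjoint and the intervals $I(x_i,r_i/8)$ cover $E$. Let $I_i=I(x_i,r_i/4)$. If two of the $I_i$ meet, their radii differ by a factor of at most $8$. So each meets at most $C$ others.

Take rescaled smooth bumps $0\le\eta_i\le1$, supported in $I_i$ and equal to $1$ on $I(x_i,r_i/8)$. Put $\chi_i=\eta_i\prod_{j<i}(1-\eta_j)$. Then $\sum\chi_i\le1$, with equality on $E$, and $|\chi_i^{(l)}|\le Cr_i^{-l}$ for $l\le2$. The function $g=\sum_i\chi_iw_{x_i}$ satisfies (a) and (b).

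\emph{The norm.} On $I_i$ we have $|w_{x_i}|+r_i|w_{x_i}'|\le C(1+r_is_i)$. By bounded overlap,
\[
\|g\|_K^2\le C\int e^2+C\sum_iQ_i,\qquad Q_i=(1+r_is_i)^2r_i^{-3}.
\]
By maximality of $r_i$, each index falls into at least one of three groups.

In the first group $r_i=1$. There are at most $C$ such indices, and each has $Q_i\le C(1+\|u\|_K^2)$.

In the second group the second inequality in \eqref{stop} is an equality. Let $e^*$ be the uncentered maximal function of $e^{3/2}$. Then
\[
Q_i=64r_i\Big(\frac1{2r_i}\int_{I(x_i,r_i)}e^{3/2}\Big)^{4/3}\le C\int_{I(x_i,r_i/24)}(e^*)^{4/3}.
\]
The maximal operator is bounded on $L^{4/3}$, so these terms sum to at most $C\int e^2$.

In the third group $r_is_i=M$, and $Q_i\le4s_i^3/M$. By \eqref{affine}, $|u'|\ge s_i/2$ on $I(x_i,r_i)$. Since $|u(x_i)|\le2$, the function $u$ has a zero $z_i$ within distance $4/s_i<r_i/24$ of $x_i$. These zeros are distinct and lie in $[-1,2]$. If $z_j$ is the next one to the right of $z_i$, Rolle's theorem gives $s_i^2/4\le u'(z_i)^2\le3\int_{z_i}^{z_j}|u''|^2$. For the rightmost zero we use $s_i\le C\|u\|_K$. Hence $\sum s_i^2\le C\|u\|_K^2$ over this group, and its terms $Q_i$ sum to at most $C\|u\|_K^3/M$.
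\end{proof}

\section{Error Decomposition and Sample Error}

Write $\Ez(f)=\frac1T\sum_t\psi_q(f(x_t)-y_t)$. We use the following special case of a concentration inequality of Wu, Ying and Zhou \cite[Proposition 6]{WYZ}. Their statement uses empirical covering numbers, which are bounded by uniform ones.

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a class of measurable functions with $\|\xi\|_\infty\le C_0$ and $\mathbb E\xi^2\le C_0\mathbb E\xi$ for all $\xi\in\mathcal G$. Suppose that $\log\mathcal N(\mathcal G,\varepsilon)\le a\varepsilon^{-k}$ in the uniform norm for all $\varepsilon>0$, where $0<k<2$. Then for $s>0$, with probability at least $1-e^{-s}$,
\[
\mathbb E\xi\le\frac2T\sum_{t=1}^T\xi(x_t,y_t)+C\Big\{\Big(\frac aT\Big)^{\frac2{2+k}}+\frac sT\Big\}\qquad\forall\xi\in\mathcal G,
\]
where $C$ depends only on $C_0$ and $k$.
\end{lemma}

The decomposition below follows \cite[Lemma 2]{HY}. The change is that the $q$-th power error of the comparison function is estimated on the sample, where it is controlled by the squared error.

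\begin{proposition}\label{prop:upper}
Assume \eqref{cover}. Let $g\in\HK$, $d=g-f_q$, $0<\la\le1$ and $\epsilon\ge0$. With confidence $1-\delta$,
\[
\Delta(\fz)\le C\delta^{-q/2}\Big\{\|d\|_2^2+\min\big(\|d\|_q^q,\ T^{\frac q2-1}\|d\|_2^q\big)+\la\|g\|_K^2+\la+\frac{\la^{-k/2}}T+\epsilon\Big\},
\]
where $C$ depends only on $q,k,C_k$. The same bound without the minimum and without $\epsilon$ holds for any minimizer $\tilde f_{\mathbf z}$ of $\Ez(\pi f)+\la\|f\|_K^2$.
\end{proposition}

\begin{proof}
For $j\ge0$, apply Lemma \ref{lem:conc} to the functions $\psi_q(\pi f(x)-y)-\psi_q(f_q(x)-y)$ with $\|f\|_K\le2^j$. Lemma \ref{lem:comp} gives the variance condition. We may take $a=C2^{jk}$, and we choose $s=\log(2^{j+2}/\delta)$. Note that
\[
\frac jT\le C\Big(\frac{2^{jk}}T\Big)^{\frac2{2+k}},\qquad
\Big(\frac{2^{jk}}T\Big)^{\frac2{2+k}}=(\la4^j)^{\frac k{2+k}}\Big(\frac{\la^{-k/2}}T\Big)^{\frac2{2+k}} .
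\]
For each $f$ use the least $j$ with $\|f\|_K\le2^j$, and apply Young's inequality. With confidence $1-\delta/2$, all $f\in\HK$ satisfy
\begin{equation}\label{uniform}
\Delta(f)\le2\big\{\Ez(\pi f)-\Ez(f_q)+\la\|f\|_K^2\big\}+C\la+C\delta^{-1}\la^{-k/2}/T .
\end{equation}

Projection does not increase the thresholded loss. Also $\psi_q^\epsilon\le\psi_q$ everywhere, and $\psi_q\le\psi_q^\epsilon+C\epsilon$ on $[-\frac32,\frac32]$. So \eqref{alg} gives
\[
\Ez(\pi\fz)+\la\|\fz\|_K^2\le\Ez(g)+\la\|g\|_K^2+C\epsilon .
\]
By \eqref{taylor},
\[
\Ez(g)-\Ez(f_q)\le\frac1T\sum_t\psi_q'(f_q(x_t)-y_t)\,d(x_t)+\frac CT\sum_td(x_t)^2+\frac CT\sum_t|d(x_t)|^q .
\]
The first average has mean zero and variance at most $q^2\|d\|_2^2/T$. Its mean absolute value is therefore at most $q(\|d\|_2^2+1/T)$. The other two averages have means $\|d\|_2^2$ and $\|d\|_q^q$. In addition,
\[
\frac1T\sum_t|d(x_t)|^q\le T^{\frac q2-1}\Big(\frac1T\sum_td(x_t)^2\Big)^{q/2}.
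\]
Apply Markov's inequality to each of the three averages at level $\delta/6$, and substitute in \eqref{uniform}.

For $\tilde f_{\mathbf z}$ the same argument applies with $\Ez(\pi g)$ in place of $\Ez(g)$. Since $|\pi g-f_q|\le\min\{|d|,\frac32\}$, the $q$-th powers are then bounded by multiples of the squares.
\end{proof}

We now bound the sample error from below. The first-order condition for $f=\fz$ is
\[
2\la Tf=-\sum_t(\psi_q^\epsilon)'(f(x_t)-y_t)K(x_t,\cdot).
\]
Put $\Gamma_i=\sum_t(\psi_q^\epsilon)'(f(x_t)-y_t)\phi_i(x_t)$. Taking the inner product with $\sum_i\Gamma_i\phi_i$ and using \eqref{bumps}, we get
\begin{equation}\label{foc}
\sum_{i=1}^N\Gamma_i^2\le4C_U\,T^2N^{2/k-1}\big(\la\|f\|_K\big)^2 .
\end{equation}
So a small value of $\la\|f\|_K$ forces the algorithm to follow the noise on $U$.

\begin{proposition}\label{prop:lower}
Let $K$ be the kernel of Example \ref{ex:sob} or Example \ref{ex:chain}. There is a constant $A$, depending only on $q$ and $k$, with the following property. Fix $0<a<1$ and put
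\begin{equation}\label{scales}
m=T^{-a},\qquad R=m^{1/2}(Tm)^{1/k}.
\end{equation}
Suppose that for each large $T$ there is an $(m,R,M)$-obstruction with constants $A,B$ and $M^q\le Tm$. Then for each large $T$ there is $\rho\in\PP(K,\nu,B+1)$ such that, with probability at least $\frac12$, $\Delta(\fz)\ge cm$ for all $\la>0$ and $0\le\epsilon\le\frac18$. For Example \ref{ex:chain} this holds for all $\epsilon\ge0$.
\end{proposition}

\begin{proof}
Let $N$ be the power of two with $Tm/2<N\le Tm$, and let $n=T/N$. Both grow like positive powers of $T$. Let $\rho_X$ equal $\mu$ on $S$. In Example \ref{ex:chain}, give mass $\frac14$ to $\star$. Divide the remaining mass, which is at least $\frac12$ for large $T$, equally among $u_1,\dots,u_N$. Use the uniform model with $f^*=0$ outside $S$. By (O2) and Lemma \ref{lem:range}, $\rho\in\PP(K,\nu,B+1)$.

In view of \eqref{star} we only need to treat $\epsilon\le\frac18$. Write $f$ for $\fz$, with its value at $\star$ set to zero in Example \ref{ex:chain}. Because $\HK$ splits orthogonally, $f$ minimizes the objective \eqref{alg} with the observations at $\star$ omitted, and it satisfies \eqref{foc}. Define
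\[
F_i^\epsilon(s)=\sum_{t:\,x_t=u_i}\psi_q^\epsilon(s-y_t),\qquad G_i^\epsilon=(F_i^\epsilon)',
\]
so that $\Gamma_i=G_i^\epsilon(f(u_i))$. All constants below depend only on $q$ and $k$.

\emph{Step 1: four events.} Assume $A\ge32$. For large $T$ the following events hold together with probability at least $\frac12$.
\begin{itemize}
\item[(E1)] Each $x\in S$ is sampled at least $T\mu(x)/2$ times, and at most $6Tm$ sample points lie in $S$.
\item[(E2)] Each $u_i$ is sampled between $n/4$ and $2n$ times. At least $n/32$ of its outputs exceed $\frac3{16}$, and at least $n/32$ lie below $-\frac3{16}$.
\item[(E3)] $\sum_i\sup_\epsilon G_i^\epsilon(0)^2\le C_1T$.
\item[(E4)] For each $\epsilon\in T^{-1}\mathbb Z\cap[0,\frac18]$, at least $c_1N$ indices satisfy $|G_i^\epsilon(0)|\ge2c_1\sqrt n$.
\end{itemize}
By Chebyshev's inequality and (O1), (E1) fails with probability at most $4/A+o(1)$. By Chernoff's bound, (E2) fails with probability $o(1)$.

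For the other two events, condition on the inputs and let $n_i$ be the number of occurrences of $u_i$. The function
\[
G_i^\epsilon(0)=-q\sum_{t:\,x_t=u_i}\operatorname{sgn}(y_t)(|y_t|-\epsilon)_+^{q-1}
\]
vanishes for $\epsilon\ge\frac14$. Its derivative in $\epsilon$ is a sum of $n_i$ independent, bounded, centered variables. Hence
\[
\mathbb E\sup_\epsilon G_i^\epsilon(0)^2\le\int_0^{1/4}\mathbb E|\partial_\epsilon G_i^\epsilon(0)|^2d\epsilon\le Cn_i .
\]
So (E3) fails with probability at most $\frac18$ if $C_1$ is large.

For $\epsilon\le\frac18$, the second moment of $G_i^\epsilon(0)$ is at least $cn_i$ and its fourth moment is at most $Cn_i^2$. When $n_i\ge n/4$, the Paley--Zygmund inequality gives $|G_i^\epsilon(0)|\ge2c_1\sqrt n$ with probability at least $2c_1$, for a small $c_1>0$. These events are conditionally independent over $i$. By Hoeffding's inequality and a union bound over the grid, (E4) fails with probability $o(1)$.

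\emph{Step 2: comparison with zero.} By (E2), for every real $s$ at least $n/32$ outputs at $u_i$ satisfy $|s-y_t|-\epsilon\ge\frac1{16}$. Thus $(F_i^\epsilon)''\ge cn$ on $\mathbb R$. With (E3),
\[
\sum_i\big(F_i^\epsilon(0)-F_i^\epsilon(f(u_i))\big)\le\frac Cn\sum_iG_i^\epsilon(0)^2\le CN\le CTm .
\]
Compare the objective at $f$ and at $0$. Using (E1) and $\psi_q^\epsilon(f(x)-y)\ge(|f(x)|-1)_+^q$, we obtain
\begin{equation}\label{apriori}
\la\|f\|_K^2+\frac12\int(|f|-1)_+^q\,d\mu\le C_2m .
\end{equation}

\emph{Step 3: two cases.} Take a grid point $\epsilon'$ within $1/T$ of $\epsilon$. For $|s|\le1$ we have $|G_i^\epsilon(s)-G_i^{\epsilon'}(0)|\le Cn(|s|+1/T)$. By (E4), there are $c_2>0$ and at least $c_1N$ indices $i$ such that
\[
|G_i^\epsilon(s)|\ge c_1\sqrt n\qquad\text{whenever }|s|\le c_2/\sqrt n .
\]
If $|f(u_i)|>c_2/\sqrt n$ for at least half of these indices, then $\|\pi\fz-f_q\|_2^2\ge c/n\ge cm/2$.

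Otherwise $\sum_i\Gamma_i^2\ge cNn=cT$. Then \eqref{foc} gives $\la\|f\|_K\ge cT^{-1/2}N^{1/2-1/k}$, and \eqref{apriori} yields
\[
\|f\|_K=\frac{\la\|f\|_K^2}{\la\|f\|_K}\le CmT^{1/2}N^{1/k-1/2}\le C_3R .
\]
With $A=\max\{32,2C_2,C_3\}$, property (O3) applies and gives $\|\pi\fz-f_q\|_2^2\ge m/256$. In both cases Lemma \ref{lem:comp} completes the proof.
\end{proof}

\section{Estimating Total Error from Both Sides}

We first match the parameters. For $0<a<\frac2{2+k}$, the quantities in \eqref{scales} are $m=T^{-a}$ and $R=T^{r(a)}$, where
\[
r(a)=\frac{2-(2+k)a}{2k}>0 .
\]
For $s>0$, the equation $a=s\,r(a)$ has the solution $a=\Phi(s)$. Take $\la=m/R^2=T^{-2(1-a)/k}$. Then $\la\le m$ and $\la^{-k/2}/T=m$. So for $\epsilon\le m$, Proposition \ref{prop:upper} gives $\Delta(\fz)\le C\delta^{-q/2}m$ with confidence $1-\delta$, provided that some $g\in\HK$ satisfies, with $d=g-f_q$,
\begin{equation}\label{goal}
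\|g\|_K\le CR,\qquad\|d\|_2^2\le Cm,\qquad\min\big(\|d\|_q^q,\ T^{\frac q2-1}\|d\|_2^q\big)\le Cm .
\end{equation}

Three spike heights will occur:
\[
M_1=R,\qquad M_2=(Tm)^{1/q},\qquad M_3=m^{-3/\gamma}R^{-2}.
\]
They come from the boundedness of the kernel, the sample size and Proposition \ref{prop:glue}, respectively. We have $mR^\gamma M_i^{2-q}=T^{p_i(a)}$, where
\begin{gather*}
p_1(a)=(\gamma+2-q)r(a)-a,\qquad p_2(a)=\gamma r(a)-\frac{q-2+2a}q,\\
p_3(a)=(\gamma+2q-4)r(a)-\frac{\gamma+3q-6}\gamma\,a .
\end{gather*}
The affine functions $p_2$ and $p_3$ decrease, and they vanish at $\Psi$ and $\Phi(\gamma_S)$. If $\gamma>q-2$, then $p_1$ decreases and vanishes at $\Phi(\gamma+2-q)$. Otherwise $p_1<0$ on $(0,\frac2{2+k})$.

At $a=\Phi(\gamma)$ we have $p_2(a)=-(q-2)(1-a)/q<0$, so $\Psi<\Phi(\gamma)$. Since $\Phi$ is strictly increasing,
\begin{equation}\label{strict}
\Lambda<\Phi(\gamma),\qquad\Lambda_S<\Phi(\gamma).
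\end{equation}

For Theorem \ref{thm:rate} take $a=\Lambda$ and $M=\min\{M_1,M_2\}$. For Theorem \ref{thm:sob} take $a=\Lambda_S$ and $M=\min\{M_2,M_3\}$. In each case the larger of the two relevant $p_i(a)$ is zero, so
\begin{equation}\label{match}
mR^\gamma=M^{q-2},\qquad M^q\le Tm .
\end{equation}
By \eqref{strict}, $\gamma r(a)>a$. Hence $M$ is a positive power of $T$, and $R^{-\gamma}\le m$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For (i), we check \eqref{goal} for the function $g=g_R$ of Lemma \ref{lem:range}. The first two conditions are immediate. If $M=M_1$, then \eqref{Lq} and \eqref{match} give $\|d\|_q^q\le CR^{q-2-\gamma}=Cm$. If $M=M_2$, then
\begin{equation}\label{M2}
T^{\frac q2-1}\|d\|_2^q\le CT^{\frac q2-1}\big(mM^{2-q}\big)^{q/2}=Cm .
\end{equation}

For (ii), write $M=R^\theta$. Here $\theta\in(0,1]$ is independent of $T$, and $\theta(q-2)<\gamma$ by \eqref{match}. Take $A$ from Proposition \ref{prop:lower}; it does not depend on $b$ or $\tau$. Proposition \ref{prop:chain} provides one kernel with the required obstructions for all large $T$. Proposition \ref{prop:lower} then gives the claim.
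\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sob}]
The lower bound follows from \eqref{match} and Propositions \ref{prop:sob} and \ref{prop:lower}.

For the upper bound we may assume that $T$ is large, since $\Delta$ is bounded. If $M=M_2$, we use $g_R$ and \eqref{M2} as before. Otherwise $M=R_0^3/R^2$ with $R_0=m^{-1/\gamma}\le R$. Let $g$ be given by Proposition \ref{prop:glue} for $u=g_{R_0}$ and $v=g_R$. By (c), $\|g\|_K\le CR$.

We claim that $|g-f_q|\le C(|u-f_q|+|v-f_q|)$. On $E$ this follows from (a). Outside $E$ it follows from (b), because there $\max\{|u|,|v|\}>2$ while $|f_q|\le\frac12$. Hence $\|g-f_q\|_2^2\le CR_0^{-\gamma}=Cm$.

By (b) again, $|g-f_q|\le C$ where $|v-f_q|\le1$, and $|g-f_q|\le C\min\{M,|v-f_q|\}$ elsewhere. With \eqref{match},
\[
\|g-f_q\|_q^q\le C\|g-f_q\|_2^2+CM^{q-2}\|v-f_q\|_2^2\le Cm .
\]
So \eqref{goal} holds.
\end{proof}

The last step of the next proof shows that nearly interpolating noisy data causes a constant error. Results of this kind were proved for minimum norm interpolation with Laplace and Sobolev kernels in \cite{RZ,Buch}. For our kernel on $U$ there is a short direct argument.

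\begin{proof}[Proof of Theorem \ref{thm:cons}]
(i) Here $\gamma\ge k(q-2)/q$. Fix $\eta\in(0,1)$ and put $R=\eta T^{1/k}$, $\la=\eta/R^2$ and $g=g_R$. By Lemma \ref{lem:range},
\[
T^{\frac q2-1}\|g_R-f_q\|_2^q=o\big(T^{\frac q2-1-\frac{q\gamma}{2k}}\big)=o(1).
\]
Apart from $\epsilon$, the expression in braces in Proposition \ref{prop:upper} is thus at most $B^2\eta+\eta^{k/2}+o(1)$. Let $\eta=\eta_T$ tend to zero slowly enough.

(ii) Now $\gamma<k(q-2)/q$, so we can choose $\tau>0$ and then $\zeta$ with
\[
\frac qk<1+\tau<\frac{q-2}\gamma,\qquad\frac1{k(1+\tau)}<\zeta<\frac1q .
\]
Take $K$ and $\rho$ from Example \ref{ex:fixed}. By \eqref{star} we may assume $\epsilon\le\frac18$. Let $J=\lfloor\zeta\log_bT\rfloor$ and $N=2^j\in[T,2T)$. Call a cylinder of level $j$ \emph{good} if it contains exactly one sample point and the output at that point is at least $\frac3{16}$.

With probability tending to one, two events hold. First, each $w_l$ with $1\le l\le J$ is sampled at least $T\mu_l/2$ times. This follows from Chernoff's bound, since $T\mu_l\ge T^{1-q\zeta}/8$. Second, there are at least $T/64$ good cylinders. Indeed, their expected number is $\frac T{16}(1-\frac1{2N})^{T-1}\ge T/32$, and changing one observation changes their number by at most $2$, so McDiarmid's inequality applies.

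Assume both events and write $f=\fz$. Comparison with $0$ gives
\[
\la\|f\|_K^2+\frac1T\sum_t(|f(x_t)|-1)_+^q\le1,
\]
so the hypothesis of \eqref{fixed} holds. If $|f(v_0)|\le\frac18$, then $\Delta(f)\ge c$ and we are done. Otherwise \eqref{fixed} gives $\|f\|_K\ge cT^{(1+\tau)\zeta}$. Hence $\la\|f\|_K\le1/\|f\|_K=o(T^{-1/k})$, and \eqref{foc} gives $\sum_i\Gamma_i^2=o(T)$, uniformly in $\la$ and $\epsilon$.

If the sample point $x_t$ of a good cylinder has $f(x_t)\le\frac1{32}$, then $y_t-f(x_t)-\epsilon\ge\frac1{32}$, and the corresponding $|\Gamma_i|$ is at least $q\,32^{1-q}$. So for large $T$, at least $T/128$ good cylinders have $f(x_t)>\frac1{32}$.

Let $I$ be one of them. The function $f$ is a combination of kernel sections at the sample points, and $K(x',\cdot)$ is constant on $I$ for $x'\notin I$. Thus, on $I$, $f$ is a constant plus a multiple of $K(x_t,\cdot)$. Let $I'$ and $I''$ be the sets of points of $I$ that first differ from $x_t$ at digit $j+1$ and at digit $j+2$. They carry one half and one quarter of the mass of $I$. On these sets $K(x_t,x_t)-K(x_t,\cdot)$ equals $\sigma^{j+1}/(1-\sigma)$ and $\sigma^{j+2}/(1-\sigma)$, respectively. So $f$ is constant on each, and
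\[
f|_{I''}-\sigma f|_{I'}=(1-\sigma)f(x_t).
\]
It follows that $|f|\ge(1-\sigma)/64$ on at least a quarter of $I$. Since $f_q=0$ on $U$ and $\rho_X(I)\ge1/(4T)$, summing over these cylinders gives $\|\pi f-f_q\|_2^2\ge c$. Lemma \ref{lem:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first claim is \eqref{strict}. For the second take $a=\Phi(\gamma)$ in \eqref{scales}. Then $R^{-\gamma}=m$ and $\la=m/R^2=T^{-2/(4\nu+k)}$. Apply the last statement of Proposition \ref{prop:upper} with $g=g_R$.
\end{proof}

\end{document}
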